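# Rate-distortion Theory with Jump Distortions: Atomless Reconstructions and a Three-Halves Law at Low Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal reconstruction distributions on $\mathbb R^d$ for radial distortions that jump upward at an error tolerance $\tau$ and are quadratic or constant beyond it. This class contains the dead-zone, penalty-jump and threshold losses. Smooth distortions often have discrete optimizers. We prove that a jump has the opposite effect: for a positive continuous source density, no optimal reconstruction at a finite nonzero slope has an atom. We then show that $R(D)\sim C(D_{\max}-D)^{3/2}$ at low rate and identify $C$. This holds for $C^1$ densities that have a unique nondegenerate centroid, do not vanish identically at distance $\tau$ from it, and are sub-Gaussian if the loss is unbounded. The rescaled optimal reconstruction converges, and for $d\le3$ its limit is a linear image of the uniform law on the two-dimensional sphere. For compactly supported Lipschitz densities, under nondegeneracy and positivity conditions, the same limit laws describe how the atoms of a squared-error optimizer spread out. The scale is $\gamma^2$ for a small penalty jump $\gamma$ and $\tau^{d+3}$ for a narrow dead zone.

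## I. Introduction

The least rate at which a memoryless source $X$ can be reproduced with average distortion at most $D$ is
$$R(D)=\inf\{I(X;Y):\ \mathbb E\rho(X,Y)\le D\}.$$
The law of $Y$ under a minimizing channel is an optimal reconstruction distribution, from which optimal random codebooks are drawn. Its variational theory is developed by Berger [1], Csiszár [2] and Gray [3].

Zou, Fan, Gao and Wang [4] recently established existence of optimal reconstructions for two classes of lower semi-continuous distortions on noncompact alphabets. Their examples include the dead-zone, penalty-jump and threshold losses, each of which is discontinuous at an error tolerance. In their theory the discontinuity is an obstacle to proving existence. We ask what it does to the optimizer.

For smooth distortions and scalar sources, much is known. Under squared error, Fix [5] proved that a bounded source has a finitely supported optimizer, and Rose [6] obtained discreteness whenever the Shannon lower bound is not tight. Analogous results hold for the Itakura–Saito distortion [7] and the Cauchy fidelity [8]. For bounded sources under smooth Bregman losses, Zou *et al.* [9] showed that a single atom remains optimal up to a positive critical slope, so that $R(D)$ vanishes linearly at $D_{\max}$. These arguments rely on smoothness or analyticity of the loss and do not apply across a jump.

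In this paper, we show that a jump makes nearby reproduction letters repel each other. Two letters at distance $s$ have losses that differ by the whole jump on a set of volume of order $s$. Separating them therefore gains an amount of order $s$, at a cost of order $s^2$. We use this to exclude atoms, to find the exact low-rate asymptotics of $R(D)$, and to determine the shape that replaces an atom. Table I places these results among the earlier ones.

The same balance underlies cube-root asymptotics in statistics [10], [11]. Deducing diffuseness from a second-order optimality condition is an idea from the theory of interaction energies [12]. The limiting energy that we obtain is also of a known type [13]–[15]. To our knowledge, its appearance in rate-distortion theory and the three theorems below are new.

**Table I.** Structure of optimal reconstructions, each under the hypotheses of the result cited. Here $\Delta=D_{\max}-D$.

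| Result / work | Jumps allowed | Optimal reconstruction | Order of $R$ as $\Delta\downarrow0$ |
|---|---|---|---|
| *Prior literature* | | | |
| Existence theory [4] | ✓ | exists | – |
| Analytic losses [5]–[8] | ✗ | discrete unless the Shannon lower bound is tight | – |
| Bregman losses [9] | ✗ | one atom at small slopes | $\Delta$ |
| *This paper* | | | |
| Theorem 1 | ✓ | atomless | – |
| Theorem 2 | ✓ | limit law at small slopes | $\Delta^{3/2}$ |
| Theorem 3 | ✓ | limit law for small jumps | – |

Section II fixes the setting. Section III states the theorems and gives examples concerning their hypotheses, and Section IV lists open questions. Complete proofs are in the appendices.

## II. The Problem Setting

Both alphabets are $\mathbb R^d$, and rates are in nats. We write $B(y,s)$ for a closed ball and $d\theta$ for surface measure on $\mathbb S^{d-1}$, which is counting measure when $d=1$.

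**Assumption 1.** The distortion is $\rho(x,y)=\kappa|x-y|^2+\rho_0-u(x-y)\ge0$, where $\kappa\in\{0,1\}$ and $\rho_0$ is a constant. The function $u\ge0$ is radial, Lipschitz on $B:=B(0,\tau)$, zero outside $B$, and equal to $\gamma>0$ on $\partial B$. We call $\tau>0$ the tolerance and $\gamma$ the jump.

**Assumption 2.** The source has a continuous density $p$, and $\mathbb E|X|^2<\infty$ if $\kappa=1$.

Both assumptions are in force unless stated otherwise. The following distortions from [4] satisfy Assumption 1.

- **Threshold loss:** $\mathbf 1\{|x-y|>\tau\}$, with $\kappa=0$ and $u=\mathbf 1_B$.
- **Dead zone:** $|x-y|^2\mathbf 1\{|x-y|>\tau\}$, with $\kappa=1$ and $u(z)=|z|^2\mathbf 1_B(z)$.
- **Penalty jump:** $|x-y|^2+\gamma\mathbf 1\{|x-y|>\tau\}$, with $\kappa=1$ and $u=\gamma\mathbf 1_B$.

Put
$$J_\beta(\nu)=-\mathbb E\log\int e^{-\beta\rho(X,y)}\nu(dy),\qquad F(\beta)=\inf_\nu J_\beta(\nu).$$
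The parametric representation [2], [3] reads
$$F(\beta)=\inf_D\{R(D)+\beta D\},\qquad R(D)=\max_{\beta\ge0}\{F(\beta)-\beta D\},\tag{1}$$
where the second identity holds in the interior of $\{R<\infty\}$. We call a minimizer of $J_\beta$, with $0<\beta<\infty$, an *optimal law*. The output law of any channel attaining $R(D)$ at a point of supporting slope $-\beta$ is optimal in this sense.

Optimal laws exist. For $\kappa=0$ this follows from [4, Thm. 2], by giving $\rho$ its maximal value $\rho_0$ at $y=\infty$. For $\kappa=1$ it follows from [4, Thm. 4]: if $\rho(x,\cdot)$ has compact sublevel sets and $F(\beta)<\infty$, then every minimizing sequence is tight and its cluster points are optimal.

We use the kernels
$$g(z)=e^{-\beta\kappa|z|^2},\qquad h=g\,(e^{\beta u}-1),\qquad k=g+h,$$
so that $e^{-\beta\rho(x,y)}=e^{-\beta\rho_0}k(x-y)$. The kernel $h$ is supported in $B$. With
$$b=e^{-\beta\kappa\tau^2}(e^{\beta\gamma}-1),$$
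both $h-b\mathbf 1_B$ and $k-b\mathbf 1_B$ are Lipschitz on $\mathbb R^d$. For a law $\nu$ define
$$\Phi=k*\nu,\qquad w=p/\Phi,\qquad c=k*w.$$
The function $\Phi$ is bounded, and locally bounded away from zero.

**Lemma 1** (Optimality condition [1], [2]). *A law $\nu$ with $J_\beta(\nu)<\infty$ is optimal if and only if $c\le1$ everywhere. In that case $c=1$ holds $\nu$-almost everywhere.*

This lemma holds for any source density, and also for squared error ($u=0$). In our setting, $g*w\le1$ is smooth for optimal $\nu$, because it is either constant or a Gaussian times an everywhere finite Laplace transform. Also $h*w$ is continuous, because $w$ is locally bounded. Hence $c=1$ on all of $\operatorname{supp}\nu$.

## III. Main Results

### A. Absence of atoms

The first result holds for every slope $\beta>0$ and every size of jump.

**Theorem 1.** *Let $\nu$ be an optimal law.*

*(a) Let $d\ge2$, and let $K$ be a compact set such that $p\not\equiv0$ on $\partial B(y,\tau)$ for each $y\in K$. Let $\operatorname{osc}_p$ be the modulus of continuity of $p$ on a ball containing $K+B(0,2\tau)$. Put $q_2=1/2$ and $q_d=1$ for $d\ge3$. There are $C,s_0>0$ such that*
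$$\nu(B(y,s))\le C\big(\operatorname{osc}_p(s)+s^{q_d}\big),\qquad y\in K\cap\operatorname{supp}\nu,\quad 0<s\le s_0.$$

*(b) Let $d=1$ and $p>0$. Then $\nu$ has no atoms. If $p$ is also locally Lipschitz, then $\nu$ is absolutely continuous.*

*In particular, if $p>0$, then $\nu$ is atomless in every dimension.*

*Proof sketch.* Each support point maximizes $c$, so second differences of $c$ are nonpositive there. Nearby mass contributes positively to these differences, and we bound the negative contribution of distant mass. The full proof is in Appendix A. ∎

Thus, for a positive continuous density, no countable reproduction alphabet attains $R(D)$ at a point of finite nonzero slope.

### B. The low-rate limit

Let $A$ be a positive definite matrix, and let $\omega\ge0$ be continuous on $\mathbb S^{d-1}$ and not identically zero. For a law $\lambda$ with finite second moment, and independent $Z,Z'\sim\lambda$, define
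$$N(z)=\int|\theta\cdot z|\,\omega(\theta)\,d\theta,\qquad \mathcal E(\lambda)=\tfrac12\mathbb E[Z^\top AZ]-\tfrac14\mathbb E N(Z-Z').$$

**Lemma 2** (The limit law). *The energy $\mathcal E$ has a unique minimizer $\Lambda(A,\omega)$. It is centered and compactly supported. For $Z\sim\Lambda(A,\omega)$,*
$$r(A,\omega):=\mathbb E[Z^\top AZ]=-2\min\mathcal E>0.$$

*(a) If $d\le3$, then $\Lambda(A,\omega)$ is the law of $Q^{1/2}\xi$, and $r=\operatorname{tr}(AQ)/3$. Here $\xi$ consists of the first $d$ coordinates of a uniform point on $\mathbb S^2$, and $Q$ is the unique positive semidefinite minimizer of*
$$\operatorname{tr}(AQ)-\int\sqrt{\theta^\top Q\theta}\;\omega(\theta)\,d\theta.\tag{2}$$

*(b) If $d\ge3$, $A=a_0I$ and $\omega$ is constant, then $\Lambda(A,\omega)$ is uniform on the sphere of radius $\mathbb EN(\Theta-\Theta')/(4a_0)$, where $\Theta,\Theta'$ are independent and uniform on $\mathbb S^{d-1}$.*

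The isotropic minimizers are known [13], and (a) follows the projection method used for anisotropic energies in [14]; see also [15]. Appendix B gives a short proof of the form we need.

Let $L(y)=\mathbb E\rho(X,y)$ and $D_{\max}=\min L$. A minimizer of $L$ is a *centroid*. If $p\in C^1$, then $L\in C^2$, because $u$ has compact support and bounded variation.

**Theorem 2.** *Assume that:*

1. *$p\in C^1$, and if $\kappa=1$, then $\mathbb Ee^{s|X|^2}<\infty$ for some $s>0$;*
2. *$L$ has a unique minimizer $y_*$, and $A=\nabla^2L(y_*)$ is positive definite;*
3. *$\omega(\theta)=\gamma^2\tau^{d-1}p(y_*+\tau\theta)$ is not identically zero.*

*Let $Y_\beta$ have any optimal law at slope $\beta$. As $\beta\downarrow0$, the variables $(Y_\beta-y_*)/\beta$ are uniformly bounded and converge in law to $\Lambda(A,\omega)$. Moreover,*
$$R(D_{\max}-\Delta)\sim\sqrt{\frac{8}{27\,r(A,\omega)}}\;\Delta^{3/2}\qquad(\Delta\downarrow0).$$

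*Proof sketch.* The optimality condition confines the support to a set of diameter $O(\beta)$. At that scale it converges to the optimality condition for $\mathcal E$, and $F(\beta)=\beta D_{\max}-r\beta^3/2+o(\beta^3)$. The full proof is in Appendices C and D. ∎

For $d=1$, put $W=\gamma^2\big(p(y_*-\tau)+p(y_*+\tau)\big)$. The limit law is uniform on $[-W/(2A),W/(2A)]$, and
$$R(D_{\max}-\Delta)\sim\frac{4\sqrt{2A}}{3W}\,\Delta^{3/2}.$$
For $d=3$ the limit law lives on the surface of a possibly degenerate ellipsoid.

**Corollary 1** (Gaussian source). *Theorem 2 applies to the standard Gaussian source on $\mathbb R^d$ under each of the three distortions of Section II. For the threshold loss and $d\le3$, with $f$ the density of $|X|$,*
$$\frac{Y_\beta}{\beta}\Rightarrow\frac{\xi}{2\tau},\qquad R(D_{\max}-\Delta)\sim\frac43\sqrt{\frac{2\tau}{f(\tau)}}\;\Delta^{3/2}.$$

*Proof.* For each $t>0$, the function $y\mapsto\mathbb P(|X-y|>t)$ has its unique minimum at $0$, with Hessian $(tf(t)/d)I$. Each of the three distortions is a positive mixture of threshold losses, with weight $\gamma$ at $t=\tau$. This verifies condition 2, and the other conditions are clear. For the threshold loss, $\omega$ is constant with integral $f(\tau)$. By uniqueness and symmetry $Q=t^2I$, and (2) becomes $f(\tau)(\tau t^2-t)$. Hence $t=1/(2\tau)$ and $r=f(\tau)/(12\tau)$. ∎

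### C. Small jumps at a fixed slope

Fix $\beta>0$, and let $p$ be Lipschitz with compact support. Let $\nu_0$ be optimal for squared error, with associated functions $\Phi_0$ and $c_0$. This law is unique. Indeed, strict concavity of the logarithm determines $\Phi_0=g*\nu_0$ on the open set $\{p>0\}$, analyticity determines it everywhere, and Gaussian convolution is injective.

**Definition 1.** The law $\nu_0$ is *nondegenerate* if $\nu_0=\sum_{i=1}^M m_i\delta_{y_i}$ with all $m_i>0$, if $c_0<1$ outside $\{y_1,\dots,y_M\}$, and if every $A_i=-\nabla^2c_0(y_i)$ is positive definite.

**Remark 1.** For $d=1$ the support is always finite [5]. The other two conditions exclude a contact point without mass and a flat contact point, where the phase transitions of [6] begin. In any dimension, $\nabla^2\log c_0=-2\beta I+4\beta^2\Sigma$, with $\Sigma$ the covariance of a law on $\operatorname{supp}p$. So $\nu_0$ is nondegenerate, with $M=1$, for all small $\beta$.

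**Theorem 3.** *Let $p$ be Lipschitz with compact support, let $\nu_0$ be nondegenerate, and put $a=p/\Phi_0^2$. Consider either of the following limits.*

*(a) Penalty jump, with $\tau$ fixed and $\gamma\downarrow0$. If $d=1$, assume $|y_i-y_j|\ne2\tau$ for all $i,j$. Set*
$$\varepsilon=\gamma^2,\qquad\omega_i(\theta)=m_i\beta^2e^{-2\beta\tau^2}\tau^{d-1}a(y_i+\tau\theta).$$

*(b) Dead zone, with $\tau\downarrow0$. Set*
$$\varepsilon=\tau^{d+3},\qquad\omega_i\equiv m_i\beta^2a(y_i).$$

*Then any optimal laws $\nu$ converge weakly to $\nu_0$, and their supports eventually lie in any neighborhood of $\{y_1,\dots,y_M\}$. Suppose $\omega_i\not\equiv0$, and let $Y_i$ have law $\nu$ conditioned on a small fixed ball about $y_i$. Then $(Y_i-\mathbb EY_i)/\varepsilon$ is uniformly bounded and converges in law to $\Lambda(A_i,\omega_i)$.*

The proof is in Appendix E.

The following examples concern the hypotheses of Theorem 1. They use the penalty-jump distortion. Note that if $\nu$ has compact support and $p=(k*\nu)/\int k$, then $c\equiv1$, so $\nu$ is optimal by Lemma 1.

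**Example 1** (Continuity cannot be dropped). The density $p=k/\int k$ is positive and piecewise smooth, and $\delta_0$ is optimal.

**Example 2** (The source must meet the jump). Suppose $\operatorname{supp}p$ has diameter less than $\tau$. For small $\beta$, the law $\delta_{\mathbb EX}$ is optimal under squared error by Remark 1. Adding the penalty cannot decrease $J_\beta$, and it leaves $J_\beta(\delta_{\mathbb EX})$ unchanged. So this atom remains optimal.

**Example 3** (The exponent is sharp for $d\ge3$). Fix $t\in(0,1]$. Let $\nu_n$ be uniform on $B(0,2^{-n})$, and take $\nu\propto\sum_{n\ge1} n^{-2}2^{-tn}\nu_n$. The functions $k*\nu_n$ are uniformly bounded with Lipschitz constants $O(2^n)$, so their $t$-Hölder constants are $O(2^{tn})$. Thus $p\propto k*\nu$ is positive and $t$-Hölder. Theorem 1 gives $\nu(B(0,s))=O(s^t)$, while $\nu(B(0,2^{-n}))\ge C^{-1}n^{-2}2^{-tn}$.

## IV. Discussion and Future Work

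Under the hypotheses above, an arbitrarily small jump changes both the type of the optimal reconstruction and the order at which $R(D)$ vanishes. The limit law depends only on a Hessian and on a weight function on the sphere where the loss jumps.

Several questions remain open. We do not know whether $q_2=1/2$ can be raised to $1$. For $d\ge4$ without symmetry, we have only a variational description of $\Lambda(A,\omega)$. Theorem 3 also leaves out the phase transitions of the squared-error problem, where $A_i$ may be singular.

## Appendix A. Proof of Theorem 1

Write $\chi_y=\mathbf 1_{B(y,\tau)}$ and $h_y=h(\cdot-y)$. For a vector $v$ of length $s\le\tau/2$, put $\delta f(x)=f(x+v)-f(x)$. Constants are uniform for $y$ in a compact set.

**Step 1: A second-order inequality.** Let $y\in\operatorname{supp}\nu$. Then $c(y+v)+c(y-v)-2c(y)\le0$. The smooth function $g*w$ contributes $O(s^2)$ to the left side, and $h*w$ contributes $-\int\delta h_y\,\delta w\,dx$. Moreover,
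$$\delta w=\frac{\delta p}{\Phi(\cdot+v)}-a_v\,\delta\Phi,\qquad a_v=\frac{p}{\Phi\,\Phi(\cdot+v)}.$$
Since $\|\delta h_y\|_1=O(s)$, we obtain
$$\int a_v\,\delta h_y\,\delta\Phi\,dx\le Cs\big(s+\operatorname{osc}_p(s)\big).$$
The integrand is supported in $B(y,2\tau)$, where $a_v$ is bounded. We have $\delta h_y=b\,\delta\chi_y+O(s)$ and $\delta\Phi=b\int\delta\chi_{y'}\,\nu(dy')+O(s)$ uniformly. Also $\|\delta\chi_{y'}\|_1=O(s)$. Therefore
$$\iint a_v(x)\,\delta\chi_y(x)\,\delta\chi_{y'}(x)\,dx\,\nu(dy')\le Cs\big(s+\operatorname{osc}_p(s)\big).\tag{3}$$

**Step 2: The case $d\ge2$.** By compactness there are $p_0>0$ and $r_0\in(0,\tau/5]$ such that each $y\in K$ has a unit vector $e$ with $p\ge p_0$ on $B(y+\tau e,r_0)$. Take $v=se$ with $s\le r_0$.

Suppose $\delta\chi_y(x)\,\delta\chi_{y'}(x)=-1$. Then one of $x,x+v$ lies in $B(y,\tau)\setminus B(y',\tau)$ and the other lies in $B(y',\tau)\setminus B(y,\tau)$. The segment joining them meets both $\partial B(y,\tau)$ and the hyperplane bisecting $[y,y']$. So $x$ lies in the intersection of a spherical shell and a slab, each of thickness $2s$.

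A coordinate of a uniform point on $\mathbb S^{d-1}$ has density proportional to $(1-t^2)^{(d-3)/2}$. It therefore falls in any interval of length $O(s)$ with probability $O(s^{q_d})$. The intersection above thus has volume $O(s^{1+q_d})$, uniformly in $y'$. This bounds the integral of the negative part in (3).

Now suppose $|y'-y|\le s/4$. Consider $x=y+t\theta$ with $\theta\in\mathbb S^{d-1}$ and
$$|\theta-e|\le r_0/(2\tau),\qquad \tau-s/2\le t\le\tau-s/4.$$
Such a point lies in both balls. Since $\theta\cdot e\ge0.9$, we have $|x+v-y|\ge\tau+0.4s$, so $x+v$ lies in neither ball. These points fill a volume of at least $s/C$, and $a_v\ge1/C$ on them. The integral of the positive part in (3) is therefore at least $s\,\nu(B(y,s/4))/C$.

Combining the bounds and using $\operatorname{osc}_p(4s)\le4\operatorname{osc}_p(s)$ proves (a).

**Step 3: No atoms when $d=1$.** Take $v=s>0$ and $I_\pm=(y\pm\tau-s,\,y\pm\tau)$. The left side of (3) equals $\int_{I_-}a_v\Psi-\int_{I_+}a_v\Psi$, where
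$$\Psi(x)=\nu\big((x+\tau,x+\tau+s]\big)-\nu\big([x-\tau,x-\tau+s)\big).$$
As $s\downarrow0$, uniformly on the respective intervals,
$$\Psi\to\nu\{y\}-\nu\{y-2\tau\}\ \text{ on }I_-,\qquad -\Psi\to\nu\{y\}-\nu\{y+2\tau\}\ \text{ on }I_+.$$
If $\nu$ has atoms, let $y$ be the rightmost atom of maximal mass. The first limit is nonnegative and the second is positive. Since $p>0$, the weight $a_v$ is bounded above and away from zero on $I_\pm$. The left side of (3) is then at least $s/C$ for small $s$, while the right side is $o(s)$. This is a contradiction.

**Step 4: Absolute continuity when $d=1$.** Let $p$ be locally Lipschitz. By Step 3, $\Phi$ is continuous. Hence $a_v\to a_\pm:=(p/\Phi^2)(y\pm\tau)>0$ uniformly on $I_\pm$. For a measure $\sigma$, set
$$M_s\sigma(y)=\int\Big(1-\frac{|y'-y|}{s}\Big)_+\sigma(dy')=\frac1s\int_0^s\sigma([y-t,y+t])\,dt.$$
Put $t_i=M_s\nu(y+2i\tau)$. Integrating the two terms of $\Psi$ separately in (3) gives, for each $y\in\operatorname{supp}\nu$,
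$$a_-(t_0-t_{-1})+a_+(t_0-t_1)\le Cs+o(1)(t_{-1}+t_0+t_1).\tag{4}$$

Let $\nu_i(E)=\nu(E+2i\tau)$ and $\sigma=\sum_{i\in\mathbb Z}\nu_i$. The measure $\sigma$ is locally finite, and the densities $f_i=d\nu_i/d\sigma$ sum to one. Suppose $\nu$ has a nonzero singular part. By the differentiation theorem for Radon measures, almost every point $y$ for that part satisfies
$$\frac{M_s\nu_i(y)}{M_s\sigma(y)}\to f_i(y)\ \text{ for all }i,\qquad\sum_if_i(y)=1,\qquad\frac{s}{M_s\sigma(y)}\to0.$$
Fix such a point, and let $i$ be the largest index maximizing $f_i(y)$. Since $f_i(y)>0$, the point $y+2i\tau$ belongs to $\operatorname{supp}\nu$. Apply (4) there, divide by $M_s\sigma(y)$, and let $s\downarrow0$. We get
$$a_-(f_i-f_{i-1})+a_+(f_i-f_{i+1})\le0,$$
which contradicts the choice of $i$. ∎

## Appendix B. Proof of Lemma 2

Since $N(z)\le C|z|$, a minimizing sequence has bounded second moments. Along a weakly convergent subsequence, the interaction term converges and the quadratic term is lower semi-continuous. So a minimizer exists. Every minimizer is centered, because translation changes only the quadratic term.

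Put $V_\lambda(z)=\frac12z^\top Az-\frac12(N*\lambda)(z)$. For $\sigma=\lambda'-\lambda$, the identity $|s-s'|=\int(\mathbf 1_{s\le t}-\mathbf 1_{s'\le t})^2dt$ gives
$$\mathcal E(\lambda')-\mathcal E(\lambda)=\int V_\lambda\,d\sigma+\frac12\iint\big(\sigma\{z:\theta\cdot z\le t\}\big)^2\,dt\,\omega(\theta)\,d\theta.\tag{5}$$
If $\lambda$ is a minimizer, varying it toward point masses shows that $V_\lambda$ is minimal on $\operatorname{supp}\lambda$. Since $V_\lambda$ is coercive, this support is compact.

Conversely, let $\lambda$ be centered and compactly supported, and suppose that for some affine function $\ell$,
$$V_\lambda\ge\ell\ \text{ on }\mathbb R^d,\qquad\int(V_\lambda-\ell)\,d\lambda=0.\tag{6}$$
Let $\lambda'$ be any minimizer. Both laws are centered, so $\int V_\lambda\,d\sigma\ge\int\ell\,d\sigma=0$. By (5), their projections agree for almost every $\theta$ with $\omega(\theta)>0$. Their characteristic functions are real analytic and agree on a set of positive measure, so $\lambda=\lambda'$. Thus the minimizer is unique, and (6) characterizes it.

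Stationarity under dilation gives $\mathbb E[Z^\top AZ]=\frac14\mathbb EN(Z-Z')$, so $\min\mathcal E=-r/2$. A centered Gaussian with sufficiently small variance has negative energy, so $r>0$. A change of scale also shows that, for $t>0$,
$$Z\sim\Lambda(A,\omega)\quad\Longrightarrow\quad tZ\sim\Lambda(A,t\omega).\tag{7}$$

**Part (a).** Let $U,U'$ be independent copies of a real variable with quantile function $q$. By Cauchy–Schwarz,
$$\mathbb E|U-U'|=2\int_0^1(2t-1)q(t)\,dt\le\frac2{\sqrt3}\sqrt{\operatorname{Var}U},$$
with equality for uniform laws. Hence a centered law with covariance $Q/3$ has energy at least one sixth of (2). By Archimedes' theorem, every one-dimensional projection of $Q^{1/2}\xi$ is uniform on a possibly degenerate interval. This variable has covariance $Q/3$ and attains the bound for every $Q$. Uniqueness of $\Lambda$ now proves (a).

**Part (b).** Let $Z\sim\lambda$ be uniform on the sphere of the stated radius $t$, and put $f(x)=\mathbb E|x-Z_1|$. For $d\ge3$, the density of $Z_1$ is nonincreasing on $[0,\infty)$. So $f'(x)/x=\mathbb P(|Z_1|\le x)/x$ is nonincreasing, and $x\mapsto f(\sqrt x)$ is concave.

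Since $(N*\lambda)(z)=\omega\int f(|z||\theta_1|)\,d\theta$, we have $V_\lambda(z)=v(|z|^2)$ with $v$ convex. The choice of radius gives
$$2t^2v'(t^2)=\mathbb E[Z\cdot\nabla V_\lambda(Z)]=a_0t^2-\tfrac14\mathbb EN(Z-Z')=0.$$
Hence (6) holds with $\ell$ constant. ∎

## Appendix C. A Common Rescaling Argument

Fix a locally Lipschitz density $p$. Consider a sequence of distortions satisfying Assumption 1, with slopes $\beta$ and optimal laws $\nu$. We suppress the sequence index, and all limits are taken along the sequence. Put
$$G=g*\nu,\qquad H=h*\nu,\qquad\tilde a=\frac{p}{G\Phi}.$$
Since $\Phi=G+H$, we have $w=p/G-\tilde aH$. Hence
$$c=S-T,\qquad S=g*w+h*(p/G),\qquad T=h*(\tilde aH).$$

**Proposition 1.** *Let $U$ be a fixed closed ball centered at $y_*$. Let $\alpha$ be a sequence of positive numbers, and put $\eta=b^2\tau^{d-1}/\alpha$. Assume that:*

1. *$h(z)=b(\mathbf 1_{B(0,1)}+\varphi)(z/\tau)$, where the functions $\varphi$ are uniformly Lipschitz and supported in $B(0,1)$. Either $\tau\equiv\tau_*>0$ or $\tau\to\tau_*=0$. Also $\eta/\tau\to0$.*
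2. *$\nu(U)\to m>0$, and $\operatorname{supp}\nu$ lies within distance $o(1)$ of $\{y_*\}\cup E$, where $E$ is a fixed finite set disjoint from $U$. If $d=1$, then $y_*\pm2\tau_*\notin E$.*
3. *$\tilde a\to a$ locally uniformly, where $a$ is continuous and $\omega(\theta):=m\,a(y_*+\tau_*\theta)$ is not identically zero.*
4. *$\nabla(S/\alpha-S_*)$ has Lipschitz constant $o(1)$ on $U$, where $S_*\in C^2$ has negative definite Hessian on $U$.*

*Let $A=-\nabla^2S_*(y_*)$, let $Y\sim\nu(\cdot\mid U)$, and let $\bar y=\mathbb EY$. Then $(Y-\bar y)/\eta$ is uniformly bounded and converges in law to $\Lambda(A,\omega)$.*

*Proof.* By condition 1, $\|h\|_\infty\le Cb$. The distributional gradients of $h$ and $h^2$ are measures with
$$\|\nabla h\|_{TV}\le Cb\tau^{d-1},\qquad\|\nabla(h^2)\|_{TV}\le Cb^2\tau^{d-1}=C\alpha\eta.\tag{8}$$

**Step 1: The diameter of the cluster.** Since $\|H\|_\infty\le Cb$, (8) shows that $T$ is $C\alpha\eta$-Lipschitz on $U$. For $y,y'\in U\cap\operatorname{supp}\nu$, optimality and condition 4 give
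$$0\ge c\Big(\frac{y+y'}2\Big)-\frac{c(y)+c(y')}2\ge C^{-1}\alpha|y-y'|^2-C\alpha\eta|y-y'|.$$
Hence $|y-y'|\le C\eta$. The laws $\lambda$ of $(Y-\bar y)/\eta$ are therefore centered and have uniformly bounded supports. Also $\bar y\to y_*$.

Call a sequence of functions of $y$ *negligible* if, at $y=\bar y+\eta z$, it equals an affine function of $z$ plus $o(\alpha\eta^2)$, uniformly for bounded $z$. The affine function may vary along the sequence. For Lipschitz functions, it suffices that the gradient have essential oscillation $o(\alpha\eta)$ on every sequence of balls shrinking to $y_*$.

Split $H=H_{\rm in}+H_{\rm out}$ and $T=T_{\rm in}+T_{\rm out}$ according to $\nu=\nu|_U+\nu|_{U^c}$.

**Step 2: Other clusters are negligible.** If $\tau_*=0$, then $T_{\rm out}$ eventually vanishes near $y_*$. Otherwise, almost everywhere,
$$\nabla T_{\rm out}(y)=\int(\tilde aH_{\rm out})(y-\zeta)\,\nabla h(d\zeta),\qquad|\nabla h|\le Cb\,\pi,$$
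where $\pi$ is Lebesgue measure on $B$ plus surface measure on $\partial B$.

For $\pi$-almost every $\zeta$, the point $y_*-\zeta$ lies on none of the spheres $\partial B(y',\tau)$ with $y'\in E$. For $d\ge2$, this holds because distinct spheres meet in a set of zero surface measure. For $d=1$, it follows from condition 2.

The functions $\tilde aH_{\rm out}/b$ are locally uniformly bounded. By conditions 1–3, their oscillation on balls shrinking to such a point $y_*-\zeta$ tends to zero. By dominated convergence, $\nabla T_{\rm out}$ has oscillation $o(b^2)=o(\alpha\eta)$ on balls shrinking to $y_*$. So $T_{\rm out}$ is negligible.

**Step 3: Interaction within the cluster.** We have $T_{\rm in}(y)=\int_U\int\tilde a\,h_yh_{y'}\,dx\,\nu(dy')$, and
$$2h_yh_{y'}=h_y^2+h_{y'}^2-(h_y-h_{y'})^2.$$
The first term produces a bounded multiple of $h^2*\tilde a$, which is negligible by (8) and condition 3. The second produces a constant.

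For the third, put $y=\bar y+\eta z$, $y'=\bar y+\eta z'$ and $t=\eta/\tau$, and substitute $x=y+\tau\zeta$. The terms involving $\varphi$ contribute $O(t^2)$ to the $\zeta$-integral. The symmetric difference of the two unit balls meets the ray in direction $\theta$ in an interval adjacent to $\theta$, of length $t|\theta\cdot(z-z')|+O(t^2)$. Thus, uniformly for bounded $z,z'$,
$$\int\tilde a\,(h_y-h_{y'})^2dx=b^2\tau^d\,t\Big(\int|\theta\cdot(z-z')|\,a(y_*+\tau_*\theta)\,d\theta+o(1)\Big).\tag{9}$$
Since $b^2\tau^dt=\alpha\eta^2$, we find that $T(\bar y+\eta z)$ equals $-\frac12\alpha\eta^2(N*\lambda)(z)$ up to negligible terms.

**Step 4: Passing to the limit.** By condition 4, $S(\bar y+\eta z)$ equals $-\frac12\alpha\eta^2z^\top Az$ up to negligible terms. So there are affine functions $\ell$ such that, locally uniformly,
$$0\le\frac{1-c(\bar y+\eta z)}{\alpha\eta^2}=V_\lambda(z)-\ell(z)+o(1).$$
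The quotient vanishes on $\operatorname{supp}\lambda$. Integrating against the centered law $\lambda$ shows that $\ell(0)$ is bounded. The inequality bounds $\ell$ from above on the unit ball, so its slope is bounded too.

Every subsequence therefore has a further subsequence along which $\lambda$ and $\ell$ converge. Since $N$ is Lipschitz, $V_\lambda$ converges locally uniformly, and the limits satisfy (6). The limiting law is thus $\Lambda(A,\omega)$. ∎

## Appendix D. Proof of Theorem 2

Let $\nu$ be optimal at slope $\beta$, and let $\beta\downarrow0$. Constants do not depend on $\beta$. Note that $g\le k\le e^{C\beta}g$.

**Step 1: The support is bounded when $\kappa=1$.** From $J_\beta(\nu)\le\beta L(0)$ and Jensen's inequality,
$$\int\mathbb Eg(X-y)\,\nu(dy)\ge e^{-C\beta}.$$
For $|y|>\beta^{-1/2}$, the integrand is at most $\mathbb E\exp\big(-(1-\sqrt\beta|X|)_+^2\big)$, which tends to $e^{-1}$. So eventually $\nu(B(0,\beta^{-1/2}))\ge1/2$. It follows that $\Phi(x)\ge\frac12e^{-2-2\beta|x|^2}$ and
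$$C^{-1}p(x)\le w(x)\le Ce^{2\beta|x|^2}p(x).\tag{10}$$

The probability density $q\propto gw$ therefore satisfies $\int e^{s|x|^2/2}q\,dx\le C$. Consequently,
$$\log\int e^{\zeta\cdot x}q\,dx\le C(|\zeta|+|\zeta|^2)\qquad(\zeta\in\mathbb R^d).$$
For $|\zeta|\ge1$ this follows from $\zeta\cdot x\le s|x|^2/2+|\zeta|^2/(2s)$, and for $|\zeta|\le1$ it follows by convexity.

Now $g(x-y)=g(x)e^{2\beta x\cdot y-\beta|y|^2}$. For $y\in\operatorname{supp}\nu$, this gives
$$0\le\log\frac{c(y)}{c(0)}\le C\beta-\beta|y|^2+C\beta|y|+C\beta^2|y|^2.$$
Hence $|y|\le C$.

**Step 2: The support shrinks to $y_*$.** Set $\tilde\rho(x,y)=\rho(x,y)-\int\rho(x,y')\nu(dy')$. Then $|\tilde\rho|\le C(1+\kappa|x|)$. This holds for bounded $y$ when $\kappa=1$, and for all $y$ when $\kappa=0$. On these ranges, Taylor expansion and the tail assumption give
$$c(y)=\mathbb E\frac{e^{-\beta\tilde\rho(X,y)}}{\int e^{-\beta\tilde\rho(X,y')}\nu(dy')}=1-\beta\Big(L(y)-\int L\,d\nu\Big)+O(\beta^2).$$
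Since $c(y)\ge c(y_*)$ on the support, $L(y)\le L(y_*)+O(\beta)$ there. When $\kappa=0$, we also have $L(y)\to\rho_0>L(y_*)$ as $|y|\to\infty$. In both cases, uniqueness of $y_*$ shows that the support shrinks to $y_*$.

**Step 3: Rescaling.** Apply Proposition 1 with $\alpha=\beta$, $E=\varnothing$ and $m=1$. On $B$, the function $h/\beta$ converges to $u$ in Lipschitz norm. Also $\eta\sim\beta\gamma^2\tau^{d-1}$. This gives condition 1, and Step 2 gives condition 2.

We have $G\to1$ in $C^1_{\rm loc}$ and $\Phi\to1$ locally uniformly. So condition 3 holds with $a=p$. Finally, locally uniformly,
$$\beta^{-1}\nabla^2\big(h*(p/G)\big)=\nabla(h/\beta)*\nabla(p/G)\longrightarrow\nabla^2(u*p).$$
For $\kappa=0$, the function $g*w$ is constant. For $\kappa=1$, (10) and dominated convergence give, locally uniformly,
$$\beta^{-1}\nabla^2(g*w)(y)=\int\big(-2I+4\beta(x-y)(x-y)^\top\big)g(x-y)w(x)\,dx\longrightarrow-2I.$$
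So condition 4 holds with $S_*=-L$ on a small ball $U$. By the proposition and (7), $(Y_\beta-\mathbb EY_\beta)/\beta$ is uniformly bounded and converges in law to $\Lambda(A,\omega)$, with $\omega$ as in the theorem.

**Step 4: The value.** Consider any family $Y=\bar y+\beta Z$, independent of $X$, where $\bar y\to y_*$ and the variables $Z$ are centered and uniformly bounded. Let $\nu$ and $\lambda$ be the laws of $Y$ and $Z$, and define $\tilde\rho$ as above. Then
$$J_\beta(\nu)=\beta\,\mathbb EL(Y)-\mathbb E_X\log\mathbb E_Ye^{-\beta\tilde\rho(X,Y)}.$$
The first term is $\beta L(\bar y)+\frac12\beta^3\mathbb E[Z^\top AZ]+o(\beta^3)$.

For the second, note that $|\tilde\rho(x,Y)|\le e_\beta(x)$, where
$$e_\beta(x)=C\beta(1+\kappa|x|)+\gamma\,\mathbf 1\big\{\big||x-\bar y|-\tau\big|\le C\beta\big\}.$$
Thus $\mathbb Ee_\beta(X)^3=O(\beta)$. The cumulant generating function of $\tilde\rho(x,Y)$ has third derivative bounded by $8e_\beta(x)^3$. With $Y'$ an independent copy of $Y$, we obtain
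$$\mathbb E_X\log\mathbb E_Ye^{-\beta\tilde\rho(X,Y)}=\frac{\beta^2}4\,\mathbb E\big(\rho(X,Y)-\rho(X,Y')\big)^2+O(\beta^4).$$
The difference inside the square is $-\gamma(\chi_Y-\chi_{Y'})(X)+O(\beta(1+\kappa|X|))$. By the symmetric-difference computation in (9), its mean square is $\beta\,\mathbb EN(Z-Z')+o(\beta)$. Therefore
$$J_\beta(\nu)=\beta L(\bar y)+\beta^3\mathcal E(\lambda)+o(\beta^3).\tag{11}$$

Apply (11) to the optimal laws, using Step 3. Apply it also to $y_*+\beta Z$ with $Z\sim\Lambda(A,\omega)$. Comparing the two values gives
$$F(\beta)=\beta D_{\max}-\tfrac r2\beta^3+o(\beta^3),\qquad L(\mathbb EY_\beta)-L(y_*)=o(\beta^2).$$
Since $A$ is positive definite, $\mathbb EY_\beta-y_*=o(\beta)$. This proves the assertions about $(Y_\beta-y_*)/\beta$.

**Step 5: The rate.** By (1), $\Gamma(\beta)=\beta D_{\max}-F(\beta)$ is convex. It satisfies $\Gamma(0)=0$ and $\Gamma(\beta)\sim r\beta^3/2$. Since $\Gamma>0$ for small $\beta>0$, some $D<D_{\max}$ has $R(D)<\infty$. So for small $\Delta$,
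$$R(D_{\max}-\Delta)=\max_{\beta\ge0}\{\beta\Delta-\Gamma(\beta)\}.$$
The ratio $\Gamma(\beta)/\beta$ is positive and nondecreasing, so the maximizers tend to zero with $\Delta$. Hence
$$R(D_{\max}-\Delta)\sim\max_{\beta\ge0}\{\beta\Delta-r\beta^3/2\}=\sqrt{\frac{8\Delta^3}{27r}}.\qquad∎$$

## Appendix E. Proof of Theorem 3

In both limits, $\rho(x,y)-|x-y|^2\to0$ uniformly. Any sequence of optimal laws is therefore a minimizing sequence for the squared-error functional. By [4, Thm. 4] and uniqueness, it converges weakly to $\nu_0$.

It follows that $G\to\Phi_0$ in $C^1_{\rm loc}$ and $\Phi\to\Phi_0$ locally uniformly. Since $p$ has compact support, $w\to p/\Phi_0$ and $\tilde a\to a$ uniformly. Thus $c\to c_0$ uniformly on $\mathbb R^d$. The function $c_0$ vanishes at infinity and equals one only at the points $y_i$. So the supports shrink to these points.

Fix $i$, and choose a ball $U$ about $y_i$ that contains no other $y_j$ and on which $\nabla^2c_0$ is negative definite. Apply Proposition 1 with
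$$y_*=y_i,\qquad E=\{y_j:j\ne i\},\qquad m=m_i,\qquad\alpha=1,\qquad S_*=c_0.$$
Conditions 2 and 3 follow from the preceding paragraph and the hypotheses. For condition 1, consider the two cases.

- For the penalty jump, $h(\tau\zeta)/b=e^{\beta\tau^2(1-|\zeta|^2)}$ on the unit ball, and $\eta\sim\beta^2e^{-2\beta\tau^2}\tau^{d-1}\gamma^2$.
- For the dead zone, $h(\tau\zeta)/b=(1-e^{-\beta\tau^2|\zeta|^2})/(1-e^{-\beta\tau^2})$ on the unit ball, and $\eta\sim\beta^2\tau^{d+3}$.

In each case the profiles are uniformly Lipschitz on the unit ball and equal one on its boundary, and $\eta/\tau\to0$.

For condition 4, we have $g*w\to c_0$ in $C^2(U)$. The functions $p/G$ are uniformly Lipschitz. By (8), the gradient of $h*(p/G)$ therefore has Lipschitz constant $O(b\tau^{d-1})=o(1)$.

Proposition 1 now gives the limit at scale $\eta$. The scaling rule (7) converts it to $\Lambda(A_i,\omega_i)$ at scale $\varepsilon$. ∎
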